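\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\sk}{S_{\K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}[1]{\lVert #1\rVert_{\rm op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax Momentum Transport with Few Corrections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
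\maketitle

\begin{abstract}
STORM and second-order momentum supplement each fresh stochastic gradient with a correction query. Chayti and Jaggi (2026) make this query on a fraction $q$ of $T$ iterations. Their stationarity bound has leading order $q^{-1/6}T^{-1/3}$, with a coefficient that depends on a prediction loss and, in general, on the smoothness constant. We determine the minimax error for every $T$ and every $q\in[0,1]$, up to absolute constants, in high dimension and in the Euclidean, sign, and spectral geometries. The upper bound transports momentum from a moving anchor. It needs no predictor and removes the smoothness constant from the leading term. The lower bound holds for all randomized algorithms, even with exact function values and adaptive reuse of samples. For fixed problem constants and $Q=qT$ corrections, the optimal rate is $\min\{T^{-1/4},(TQ)^{-1/6}\}$; with a Lipschitz Hessian, the optimal Euclidean rate is $\min\{T^{-2/7},(TQ)^{-1/6}\}$. The case $Q=0$ answers a question of Arjevani et al.: with one query per sample, $\Omega(\varepsilon^{-4})$ queries are necessary under mean-squared smoothness, even when the noise is additive and Gaussian.
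\end{abstract}

\section{Introduction}
A momentum vector is assembled from gradients at points that the algorithm has already left. STORM compensates with a same-sample gradient difference \citep{storm}, and second-order momentum with a Hessian-vector product (HVP) \citep{tran}. Either correction improves the stationarity rate from $T^{-1/4}$ to $T^{-1/3}$. We ask for the best error attainable when corrections have their own, smaller budget.

Let $\Delta$ be the initial gap, $L$ the smoothness constant, $\sigma$ the gradient noise level, and $\delta$ the noise modulus of the correction. \citet{cj} query the correction with probability $q$ and apply importance weighting around a prediction. Without further knowledge of the problem, their main theorem for linear minimization oracle (LMO) updates has a leading term of order
\begin{equation}\label{eq:old}
\left(\frac{\Delta\sigma\sqrt{\delta^2+(1-q)L^2}}{\sqrt q\,T}\right)^{1/3},
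\end{equation}
times the radius of the LMO set. We show that the optimal error, in the same units, has order $\cR(T,q)=\min\{\cR_1,\cR_2,\cR_3\}$, where
\begin{equation}\label{eq:rate}
\begin{gathered}
\cR_1=\sqrt{L\Delta},\qquad
\cR_2=\sqrt{\frac{L\Delta}{T}}+\left(\frac{L\Delta\sigma^2}{T}\right)^{1/4},\\
\cR_3=E_q+\sqrt{\frac{L\Delta}{qT}}+\frac{\sigma}{\sqrt T},\qquad
E_q=\left(\frac{\Delta\sigma\delta}{\sqrt q\,T}\right)^{1/3}.
\end{gathered}
\end{equation}
At $q=0$ we set $E_q=\cR_3=\infty$. The three expressions correspond to returning the initial point, running plain momentum, and running corrected momentum.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{LMO convergence without prediction.} One stored point, the anchor, lets a single correction cover all motion since the previous one. With the oracle counts of \citet{cj}, this replaces \eqref{eq:old} by $E_q$. For additive noise and fixed $q\in(0,1)$, the rate improves from $T^{-1/3}$ to $T^{-1/2}$ (Theorem~\ref{thm:lmo}, Corollary~\ref{cor:rate}).
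\item \textbf{Minimax error for every correction budget.} Our main result is that no algorithm improves on $\cR(T,q)$ by more than an absolute constant. It covers all parameter values and all three stationarity measures, with no logarithmic loss (Theorem~\ref{thm:minimax}).
\item \textbf{One query per sample.} Without corrections, the complexity of SGD is optimal even for additive isotropic Gaussian noise. This settles the single-query problem posed by \citet{arjevani} (Corollary~\ref{cor:single}).
\item \textbf{Lipschitz Hessians.} We also find the optimal Euclidean rate in the setting of HVP transport, for large $T$ and uniformly in $q$ (Theorem~\ref{thm:hessian}).
\end{itemize}

\subsection{Related Work}
\paragraph{Intermittent and implicit transport.}
We take the setting and the Bernoulli query model from \citet{cj}, who prove upper bounds. SPIDER and PAGE also balance fresh gradients against gradient differences \citep{spider,page}. The order $E_q$ can alternatively be reached by running about $qT$ steps of STORM with fresh batches of size $1/q$. The anchor reaches it while keeping one update per sample, and the substantial new fact is that this order cannot be improved. Reading momentum as an estimate of the gradient at an averaged point is the idea behind implicit gradient transport \citep{igt,nigt}. \citet{adil} give upper bounds that trade exact gradients against full Hessians.

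\paragraph{Lower bounds with one query count.}
\citet{arjevani} prove $\Omega(\varepsilon^{-4})$ under bounded variance and $\Omega(\varepsilon^{-3})$ under mean-squared smoothness. They leave open which exponent is correct in the latter class when each sample is queried once. \citet{second} treat stochastic Hessians. \citet{fradin} separate $L$ from $\delta$ for zero-respecting algorithms. These results account for the Euclidean rate at $q=1$, but they do not charge corrections separately, so they do not strengthen as $q$ decreases. The bounds of \citet{drori} are specific to SGD.

\paragraph{Chains of estimation problems.}
Random chain directions, clipping, and confinement come from \citet{carmon}, and our selector plays the role of the smoothed progress indicator of \citet{arjevani}. Chains whose links require estimating a dense hidden vector appear in the finite-sum bounds of \citet{peng} and the zeroth-order bounds of \citet{zhang} and \citet{xia}. The last is the closest construction. It separates a hidden chain from a workspace, gates each link on a workspace estimation task, and adds stage costs through a simulation, in order to count scalar function evaluations. Our instance shares this architecture. It is linear in the currently hidden vector and has two noise sources, which lets us price fresh gradients and corrections separately.

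\section{Anchored Transport}\label{sec:framework}
The objective is $f:\R^d\to\R$, the initial point is $x_0=0$, and $T\ge1$ is an integer. We write $\norm\cdot$ for the Euclidean or Frobenius norm. Throughout, $\Delta,L,\sigma>0$ and $\delta\ge0$, and $c,C$ denote positive absolute constants.

\paragraph{Directions.}
For a symmetric convex body $\K$, put $\sk(z)=\max_{u\in\K}\ip zu$ and $R=\max_{u\in\K}\norm u$. The three \emph{standard geometries} are the unit balls of the $\ell_2$ norm, the $\ell_\infty$ norm, and the spectral norm on $\R^{d_1\times d_2}$. Set $D=d$ in the first two cases and $D=\min\{d_1,d_2\}$ in the third. Then $\sk$ is the $\ell_2$, $\ell_1$, or nuclear norm, and $R$ is $1$, $\sqrt D$, or $\sqrt D$.

\paragraph{Assumptions.}
A sample $\xi$ determines a stochastic gradient $g(x;\xi)$ and a correction $C(x,a;\xi)$ for transport from $a$ to $x$.

\begin{assumption}[Objective and gradients]\label{ass:objective}
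The function $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$. At every $x$, $\E g(x;\xi)=\nabla f(x)$ and $\E\norm{g(x;\xi)-\nabla f(x)}^2\le\sigma^2$.
\end{assumption}

\begin{assumption}[Transport]\label{ass:transport}
There is $b\ge0$ such that, for all $x,a$, the mean $\mu=\E C(x,a;\xi)$ satisfies
\[
\norm{\mu-[\nabla f(x)-\nabla f(a)]}\le b\norm{x-a}^2,\qquad
\E\norm{C(x,a;\xi)-\mu}^2\le\delta^2\norm{x-a}^2.
\]
\end{assumption}

\paragraph{Momentum recurrence.}
Fix $\eta>0$, $q\in[0,1]$, and a floor $\alpha\in(0,1]$. Let $\alpha_t=\max\{\alpha,1/(t+1)\}$ and $\beta_t=1-\alpha_t$. The samples $\xi_t$ and the coins $J_t\sim\operatorname{Bernoulli}(q)$ are all independent.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Anchored momentum transport}

\noindent Start from $a_0=x_0$ and $m_0=g(x_0;\xi_0)$. For $t=1,\ldots,T-1$, set
\begin{align}
x_t&=x_{t-1}-\eta u_{t-1},\qquad u_{t-1}\in\arg\max_{u\in\K}\ip{m_{t-1}}u,\notag\\
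m_t&=\beta_t\bigl(m_{t-1}+J_tC(x_t,a_{t-1};\xi_t)\bigr)+\alpha_tg(x_t;\xi_t),\label{eq:momentum}\\
a_t&=\beta_t\bigl(a_{t-1}+J_t(x_t-a_{t-1})\bigr)+\alpha_tx_t.\label{eq:anchor}
\end{align}
Output $x_U$, where $U$ is uniform on $\{0,\ldots,T-1\}$ and independent of the run.
\smallskip\hrule\medskip

Equation~\eqref{eq:anchor} applies to locations the recurrence that \eqref{eq:momentum} applies to gradients, so $m_t$ estimates $\nabla f(a_t)$. Skipped corrections are never computed, and there is no weight $1/q$.

\subsection{Two Transport Oracles}
\paragraph{Gradient differences.}
Let $\cP$ be the class of instances that satisfy Assumption~\ref{ass:objective} and
\begin{equation}\label{eq:similarity}
\E\norm{g(x;\xi)-g(a;\xi)-[\nabla f(x)-\nabla f(a)]}^2\le\delta^2\norm{x-a}^2
\quad\text{for all }x,a.
\end{equation}
On $\cP$, the correction $g(x;\xi)-g(a;\xi)$ satisfies Assumption~\ref{ass:transport} with $b=0$.

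\paragraph{Hessian-vector products.}
The subclass $\cP_\rho\subset\cP$ requires a $\rho$-Lipschitz Hessian. It also requires $g(\cdot;\xi)$ to have a Jacobian $H(x;\xi)$ with mean $\nabla^2f(x)$ and
\begin{equation}\label{eq:hvp}
\E\norm{(H(x;\xi)-\nabla^2f(x))s}^2\le\delta^2\norm s^2\quad\text{for all }x,s.
\end{equation}
On $\cP_\rho$, the correction $H(x;\xi)(x-a)$ satisfies Assumption~\ref{ass:transport} with $b=\rho/2$.

\subsection{Oracle Accounting}
The lower bounds allow more access than Algorithm~1 uses. A \emph{fresh query} names a point $x$, draws a new sample $\xi$, and receives $g(x;\xi)$. A \emph{correction query} names any point $x$ and any earlier sample $\xi$. It receives $g(x;\xi)$ and all derivatives of $g(\cdot;\xi)$ that exist at $x$. Both kinds also receive the exact value $f(x)$.

A \emph{$(T,q)$-algorithm} is a measurable, adaptive, randomized procedure that makes at most $T$ fresh queries and $qT$ correction queries in expectation, on every instance of the class. It may return any point $\hat x$. Algorithm~1 is an example, with either transport oracle.

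\section{Predictor-Free Convergence}\label{sec:convergence}
Both corrections and averaging pull the anchor toward the iterate. Their combined rate is
\[
p=1-(1-\alpha)(1-q)\ge\max\{\alpha,q\}.
\]

\begin{lemma}[Anchor lag]\label{lem:lag}
Let $h=\eta R$ and $s_t=x_t-a_{t-1}$. For $t\ge1$,
\[
\E\norm{s_t}\le\frac hp,\qquad
\E\norm{s_t}^2\le\frac{(2-p)h^2}{p^2},\qquad
\E\norm{x_t-a_t}\le\frac{(1-p)h}p.
\]
\end{lemma}
\begin{proof}
We have $x_t-a_t=\beta_t(1-J_t)s_t$, with $J_t$ independent of $s_t$. Hence $\E\norm{x_t-a_t}^k\le(1-p)\E\norm{s_t}^k$ for $k=1,2$. Also $\norm{s_1}\le h$ and $\norm{s_{t+1}}\le\norm{x_t-a_t}+h$. Induction gives the bounds, because $(1-p)/p+1=1/p$ and $(1-p)(2-p)+2p(1-p)+p^2=2-p$.
\end{proof}

\begin{theorem}[LMO convergence with an anchor]\label{thm:lmo}
Under Assumptions~\ref{ass:objective} and~\ref{ass:transport}, for every $\K$, Algorithm~1 satisfies
\begin{align}
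\E\sk(\nabla f(x_U))\le{}&\frac{\Delta}{\eta T}+\frac{6L\eta R^2}{p}
+2R\sigma\sqrt\alpha+\frac{4R\sigma}{\sqrt T}\notag\\
&+\frac{2\delta\eta R^2}{p}\sqrt{\frac{q(1-\alpha)}{\alpha}}
+\frac{4bq(1-\alpha)\eta^2R^3}{\alpha p^2}.\label{eq:lmo}
\end{align}
\end{theorem}

\paragraph{Proof outline.}
We track $m_t-\nabla f(a_t)$. A coin moves the estimate and its target together, so the mean of the correction creates no variance. Smoothness enters the tracking error only through the lag of Lemma~\ref{lem:lag}. Appendix~\ref{app:upper} contains the proof and the tuning below.

\begin{corollary}[Tuned stationarity bounds]\label{cor:rate}
For $q>0$, choose $\eta=h/R$ with
\[
h=\min\left\{\sqrt{\frac{q\Delta}{6LT}},\frac{\Delta}{TE_q}\right\},\qquad
\alpha=\min\left\{1,\max\left\{\frac1T,\frac{\delta h}{\sigma\sqrt q}\right\}\right\}.
\]
Then
\begin{equation}\label{eq:tuned}
\E\sk(\nabla f(x_U))\le R\left[5E_q+5\sqrt{\frac{L\Delta}{qT}}+\frac{6\sigma}{\sqrt T}+\frac{4bE_q^2}{\delta^2}\right].
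\end{equation}
If $\delta=0$, we require $b=0$ and omit both the last term and the second entry in $h$. For $q=0$, the choices $\alpha=\min\{1,\sqrt{L\Delta/(\sigma^2T)}\}$ and $h=\sqrt{\alpha\Delta/(6LT)}$ give
\begin{equation}\label{eq:plain}
\E\sk(\nabla f(x_U))\le R\left[7\cR_2+4\sigma/\sqrt T\right].
\end{equation}
\end{corollary}

\paragraph{Comparison.}
Suppose the average prediction loss of \citet{cj} is at most $\kappa^2\eta^2R^2$. After tuning, their leading term has order
\[
R\left(\Delta\sigma\sqrt{\delta^2+(q^{-1}-1)\kappa^2}\big/T\right)^{1/3}.
\]
The value they certify in general is $\kappa^2=\delta^2+L^2$, which gives \eqref{eq:old}. A predictor that knew the mean correction exactly would give $\kappa=\delta$, and hence the order $RE_q$. The anchor obtains that order on every instance.

\section{Oracle Complexity}\label{sec:cost}

\begin{theorem}[Minimax error]\label{thm:minimax}
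There are absolute constants $c,C>0$ with the following property. For all $\Delta,L,\sigma>0$, $\delta\ge0$, $T\ge1$, and $q\in[0,1]$, and each standard geometry with $D\ge CT^2\log(2T)$,
\[
cR\,\cR(T,q)\le\inf_{(T,q)\text{\rm-algorithms}}\ \sup_{\cP}\ \E\sk(\nabla f(\hat x))\le11R\,\cR(T,q).
\]
\end{theorem}

\paragraph{Proof outline.}
The hard objective has $N$ stages, and its gradient has size at least of order $\epsilon$ until all of them are passed. One block of variables records progress. A second block is reused at every stage, and passing stage $i$ requires aligning it with a hidden key $u_i$. Until then, the objective is flat in the next progress direction and reveals nothing about later keys. All keys lie in the same block, so a single additive noise vector hides each of them at full strength.

A stage lowers the objective by about $\Delta/N$, so its length scale is $\lambda\asymp\Delta/(N\epsilon)$. Condition~\eqref{eq:similarity} lets each sample perturb the key by $\delta\lambda$ in gradient units. In the main regime, a stage therefore costs either $\sigma^2/\epsilon^2$ fresh queries or $\delta^2\lambda^2/\epsilon^2$ corrections. Over $N$ stages, this forces
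\[
T\gtrsim\frac{N\sigma^2}{\epsilon^2}
\qquad\text{or}\qquad
qT\gtrsim\frac{\delta^2\Delta^2}{N\epsilon^4}.
\]
Smoothness permits any $N\lesssim L\Delta/\epsilon^2$. Choosing $N$ just large enough to exclude the first alternative gives $\epsilon\gtrsim E_q$. Appendices~\ref{app:instance}--\ref{app:minimax} give the complete argument.

\paragraph{Interpretation.}
For fixed positive constants and $Q=qT$, the rate is $\min\{T^{-1/4},(TQ)^{-1/6}\}$. Thus $O(\sqrt T)$ corrections leave the order of SGD unchanged, however they are placed, and the order $T^{-1/3}$ requires $Q=\Omega(T)$.

The theorem also prices expensive corrections. Suppose each costs $c_H\ge1$ gradients. The algorithms with expected work at most $W\ge2$ include all $(\lfloor W/2\rfloor,1/c_H)$-algorithms, and each of them is a $(\lceil W\rceil,1/c_H)$-algorithm. For $\delta>0$, the optimal work for Euclidean accuracy $\varepsilon\to0$ therefore has order $\sqrt{c_H}\,\Delta\sigma\delta\,\varepsilon^{-3}$.

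\subsection{One Query per Sample}
\begin{corollary}[SGD is optimal under additive Gaussian noise]\label{cor:single}
Let $0<\varepsilon\le c\sqrt{L\Delta}$ and
\[
T\le c\left(\frac{L\Delta}{\varepsilon^2}+\frac{L\Delta\sigma^2}{\varepsilon^4}\right).
\]
In every even dimension $d\ge CT^2\log(2T)$, each $(T,0)$-algorithm has $\E\norm{\nabla f(\hat x)}>\varepsilon$ on some instance satisfying Assumption~\ref{ass:objective} with $g(x;\zeta)=\nabla f(x)+\zeta$. Here $\zeta$ is an isotropic Gaussian vector whose law does not depend on $x$.
\end{corollary}
Every sample loss $f(x)+\ip\zeta x$ is $L$-smooth, so this oracle is mean-squared smooth with constant $L$. The answer to the single-query question of \citet{arjevani} is therefore $\varepsilon^{-4}$.

\subsection{Lipschitz Hessians}
\begin{theorem}[Minimax error for second-order transport]\label{thm:hessian}
Fix $\Delta,L,\sigma,\delta,\rho>0$ and let $G_T=(\Delta\sqrt\rho\,\sigma^2/T)^{2/7}$. There is $T_0$, depending only on these five numbers, such that for all $T\ge T_0$, $q\in[0,1]$, and $d\ge CT^2\log(2T)$,
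\[
c\min\{G_T,E_q\}\le\inf_{(T,q)\text{\rm-algorithms}}\ \sup_{\cP_\rho}\ \E\norm{\nabla f(\hat x)}\le6\min\{G_T,E_q\}.
\]
\end{theorem}
The term $G_T$ is attained without corrections by the method of \citet{nigt}. When $E_q$ is smaller, Algorithm~1 attains it with either transport oracle. Corrections change the order of the error only when $Q\gg T^{5/7}$.

\section{Conclusion}
Formula~\eqref{eq:rate} gives the worst-case value of a correction budget. Transport from an anchor attains its corrected branch, and no predictor or adaptive query rule can improve the formula by more than a constant factor. The lower bounds need high dimension and concern the worst case, so prediction can still help on structured problems. Under a Lipschitz Hessian, we have treated only the Euclidean measure and large horizons.

\begin{thebibliography}{99}\small
\bibitem[Adil et~al.(2025)]{adil} D.~Adil, B.~Bullins, A.~Sidford, and C.~Zhang. Balancing gradient and Hessian queries in non-convex optimization. arXiv:2510.20786, 2025.
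\bibitem[Arjevani et~al.(2020)]{second} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, A.~Sekhari, and K.~Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. \emph{COLT}, 2020.
\bibitem[Arjevani et~al.(2023)]{arjevani} Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 199, 2023. arXiv:1912.02365.
\bibitem[Arnold et~al.(2019)]{igt} S.~Arnold, P.-A. Manzagol, R.~Babanezhad, I.~Mitliagkas, and N.~Le~Roux. Reducing the variance in online optimization by transporting past gradients. \emph{NeurIPS}, 2019.
\bibitem[Carmon et~al.(2020)]{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.
\bibitem[Chayti and Jaggi(2026)]{cj} E.~M. Chayti and M.~Jaggi. Randomized momentum transport with cheap predictors. arXiv:2610.13789, 2026.
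\bibitem[Cutkosky and Mehta(2020)]{nigt} A.~Cutkosky and H.~Mehta. Momentum improves normalized SGD. \emph{ICML}, 2020.
\bibitem[Cutkosky and Orabona(2019)]{storm} A.~Cutkosky and F.~Orabona. Momentum-based variance reduction in non-convex SGD. \emph{NeurIPS}, 2019.
\bibitem[Drori and Shamir(2020)]{drori} Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. \emph{ICML}, 2020.
\bibitem[Fang et~al.(2018)]{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem[Fradin et~al.(2025)]{fradin} A.~Fradin, A.~Sadiev, L.~Condat, and P.~Richt\'arik. Tight lower bounds and optimal algorithms for stochastic nonconvex optimization with heavy-tailed noise. arXiv:2512.18713, 2025.
\bibitem[Li et~al.(2021)]{page} Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. \emph{ICML}, 2021.
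\bibitem[Peng et~al.(2026)]{peng} Y.~Peng, Z.~Tang, and W.~Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem[Tran and Cutkosky(2022)]{tran} H.~Tran and A.~Cutkosky. Better SGD using second-order momentum. \emph{NeurIPS}, 2022.
\bibitem[Xia and Yuan(2026)]{xia} Y.~Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
\bibitem[Zhang et~al.(2026)]{zhang} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.
\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Tracking and LMO Convergence}\label{app:upper}
\subsection{Proof of Theorem~\ref{thm:lmo}}
Let $h=\eta R$ and $\pi_{i,t}=\prod_{j=i+1}^t\beta_j$. These deterministic weights satisfy
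\begin{equation}\label{eq:weights}
\sum_{i=0}^t\pi_{i,t}\alpha_i=1,\quad
\sum_{i=0}^t\pi_{i,t}^2\alpha_i^2\le\alpha_t,\quad
\sum_{i=1}^t\pi_{i,t}\beta_i\le\frac{1-\alpha}\alpha,\quad
\sum_{i=1}^t\pi_{i,t}^2\beta_i^2\le\frac{1-\alpha}{2\alpha}.
\end{equation}
The first relation telescopes, since $\alpha_0=1$. For the second, $1/\alpha_t-1\le1/\alpha_{t-1}$ gives $\beta_t\alpha_{t-1}\le\alpha_t$. Thus $\beta_t^2\alpha_{t-1}+\alpha_t^2\le\alpha_t$, and induction applies. The last two follow from $\beta_i\le1-\alpha$, geometric series, and $2(1-\alpha)\le2-\alpha$.

Write $C_t=C(x_t,a_{t-1};\xi_t)$ and let $\mu_t$ be its mean given the past. Put
\[
C_t^\star=\nabla f(x_t)-\nabla f(a_{t-1}),\qquad
\zeta_t=g(x_t;\xi_t)-\nabla f(x_t),\qquad
\tilde a_t=a_{t-1}+J_ts_t.
\]
Because $J_t\in\{0,1\}$, we have $\nabla f(\tilde a_t)=\nabla f(a_{t-1})+J_tC_t^\star$. The error $e_t=m_t-\nabla f(a_t)$ therefore satisfies $e_0=\zeta_0$ and
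\begin{equation}\label{eq:error}
e_t=\beta_te_{t-1}+\alpha_t\zeta_t+\beta_tJ_t(C_t-\mu_t)+\beta_tJ_t(\mu_t-C_t^\star)+r_t,
\end{equation}
where $r_t=\beta_t\nabla f(\tilde a_t)+\alpha_t\nabla f(x_t)-\nabla f(a_t)$. Since $a_t=\beta_t\tilde a_t+\alpha_tx_t$,
\[
\norm{r_t}\le2L\alpha_t\beta_t\norm{x_t-\tilde a_t}=2L\alpha_t\norm{x_t-a_t}.
\]

Unroll \eqref{eq:error} and bound its four sums separately. The first two are weighted sums of martingale differences. By \eqref{eq:weights} and Lemma~\ref{lem:lag}, their second moments are at most $\sigma^2\alpha_t$ and $q(1-\alpha)\delta^2h^2/(\alpha p^2)$. The other two have expected norms at most $2bq(1-\alpha)h^2/(\alpha p^2)$ and $2L(1-p)h/p$. Adding $\E\norm{\nabla f(x_t)-\nabla f(a_t)}\le L(1-p)h/p$ gives
\begin{equation}\label{eq:tracking}
\E\norm{m_t-\nabla f(x_t)}\le\sigma\sqrt{\alpha_t}
+\frac{\delta h}p\sqrt{\frac{q(1-\alpha)}\alpha}
+\frac{2bq(1-\alpha)h^2}{\alpha p^2}+\frac{3L(1-p)h}p.
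\end{equation}

The definition of $u_t$ gives $\ip{\nabla f(x_t)}{u_t}\ge\sk(\nabla f(x_t))-2R\norm{m_t-\nabla f(x_t)}$. Define $x_T$ by one more LMO step, and sum the smoothness inequality over the $T$ steps:
\begin{equation}\label{eq:descent}
\E\sk(\nabla f(x_U))\le\frac\Delta{\eta T}+\frac{L\eta R^2}2+\frac{2R}T\sum_{t=0}^{T-1}\E\norm{m_t-\nabla f(x_t)}.
\end{equation}
Now insert \eqref{eq:tracking}, and use $T^{-1}\sum_{t<T}\sqrt{\alpha_t}\le\sqrt\alpha+2/\sqrt T$ and $1/2+6(1-p)/p\le6/p$. This proves \eqref{eq:lmo}.\qed

\subsection{Proof of Corollary~\ref{cor:rate}}
Divide \eqref{eq:lmo} by $R$. For $q>0$, use $p\ge q$. The first two terms total at most $E_q+2\sqrt{6L\Delta/(qT)}$. Let $\alpha^\star=\delta h/(\sigma\sqrt q)$, so that $\sigma^2\alpha^\star\le E_q^2$. Then $2\sigma\sqrt\alpha\le2\sigma/\sqrt T+2E_q$. The last two terms vanish if $\alpha=1$ or $\delta=b=0$. Otherwise $\alpha\ge\alpha^\star>0$, and they are at most
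\[
\frac{2\delta h}{\sqrt{q\alpha^\star}}=2\sigma\sqrt{\alpha^\star}\le2E_q,
\qquad
\frac{4bh^2}{q\alpha^\star}=\frac{4b\sigma^2\alpha^\star}{\delta^2}\le\frac{4bE_q^2}{\delta^2}.
\]
This proves \eqref{eq:tuned}. For $q=0$ we have $p=\alpha$, and the bound becomes $2\sqrt{6L\Delta/(\alpha T)}+2\sigma\sqrt\alpha+4\sigma/\sqrt T$. Substituting $\alpha$ gives \eqref{eq:plain}.\qed

\section{The Hard Instance}\label{app:instance}
The notation of Appendices~\ref{app:instance} and~\ref{app:information} is independent of that of Algorithm~1. The variable is $x=(w,z)\in\R^n\times\R^n$, and there are $N\le n$ stages. The construction has two versions, each with a pair of dual norms:
\[
\text{radial: }\ |\cdot|=|\cdot|_*=\norm\cdot;\qquad
\text{coordinatewise: }\ |\cdot|=\sqrt n\,\norm\cdot_\infty,\quad|\cdot|_*=\norm\cdot_1/\sqrt n.
\]
In both, $\norm\cdot\le|\cdot|$ on $\R^n$. We use the same formula for $|\cdot|_*$ on $\R^{2n}$. The coordinatewise version handles all three standard geometries, and the radial version has a dimension-free Hessian Lipschitz constant. All scalar functions below are fixed $C^\infty$ functions, chosen independently of $n$ and $N$.

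\subsection{Clipping and Confinement}
Let $\varphi$ be odd, with $0\le\varphi'\le1$, $\varphi(s)=s$ on $[0,6]$, and $\varphi$ constant on $[7,\infty)$. Let $\chi$ be even, zero on $[0,5]$, and nondecreasing on $[0,\infty)$, with $\chi'=2$ on $[6,\infty)$. Define $P:\R^n\to\R^n$ and $\Omega:\R^n\to[0,\infty)$ by
\begin{align*}
\text{radial:}\quad&P(z)=\varphi(\norm z)\,z/\norm z,&&\Omega(z)=\chi(\norm z);\\
\text{coordinatewise:}\quad&P(z)_k=\varphi(\sqrt nz_k)/\sqrt n,&&\Omega(z)=\frac1n\sum_k\chi(\sqrt nz_k).
\end{align*}
In both versions $|P(z)|\le7$, and $P(z)=z$ when $|z|\le6$. The Jacobian $P'$ is symmetric with $\op{P'}\le1$, and $P$ is $1$-Lipschitz in $|\cdot|_*$.

\begin{lemma}[Clipping]\label{lem:clip}
The following hold at every $z$.
\begin{enumerate}
\item $\op{\nabla^2\Omega}\le C$, and $\op{\nabla^2\ip gP}\le C|g|$ for each fixed vector $g$. In the radial version, the third derivatives of $P$ and $\Omega$ also have operator norm at most $C$.
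\item If $\omega\sim\cN(0,s^2I/n)$, then $\E\norm{\nabla^2\ip\omega P\,h}^2\le Cs^2\norm h^2$ for every $h$.
\item If $|g|\le M$ and $|u|\le5$, then $\ip g{P(z)-u}\le12\,|P'(z)g+M\nabla\Omega(z)|_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
In the radial version, $P$ is the identity and $\Omega$ is zero on $\norm z\le5$. Outside this ball, the derivatives of $\norm z$ and $z/\norm z$ of orders one to three have dimension-free bounds. This gives (1), and (2) follows from $\E\norm\omega^2=s^2$. In the coordinatewise version the two Hessians are diagonal, with entries $\chi''(\sqrt nz_k)$ and $\sqrt ng_k\varphi''(\sqrt nz_k)$. Both claims follow.

For (3), let $\gamma=P'(z)g+M\nabla\Omega(z)$ and begin with the radial version. Suppose $\norm z\le6$. Then $P(z)=z$ and $P'(z)=I$. Also $\ip{\nabla\Omega(z)}{z-u}\ge0$, because $\nabla\Omega(z)$ is a nonnegative multiple of $z$ and vanishes unless $\norm z>5\ge\norm u$. Hence $\ip g{z-u}\le\ip\gamma{z-u}\le11\norm\gamma$. If $\norm z>6$, then $\norm\gamma\ge2M-M\ge\norm g$, while $\norm{P(z)-u}\le12$.

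For the coordinatewise version, apply the one-dimensional radial statement to $\sqrt n(z_k,g_k,u_k)$. It gives $g_k(P(z)_k-u_k)\le12|\gamma_k|/\sqrt n$. Sum over $k$.
\end{proof}

\subsection{Selecting the Current Key}
Let $\vartheta$ be $0$ on $(-\infty,1]$ and $\pi/2$ on $[2,\infty)$, and set $\theta=\sin^2\vartheta$. For $y\in\R^N$, with the convention $\theta(y_0)=1$, define
\[
A_i(y)=\theta(y_{i-1})\prod_{j=i}^N(1-\theta(y_j)),\qquad1\le i\le N.
\]

\begin{lemma}[Selector]\label{lem:selector}
We have $A_i\ge0$ and $\sum_iA_i\le1$. As a map from $\ell_2^N$ to $\ell_1^N$, $A$ has derivatives of orders one to three bounded by an absolute constant.
\end{lemma}
\begin{proof}
For $\phi\in\R^N$, consider the unit vector $\psi(\phi)=\bigotimes_j(\cos\phi_j,\sin\phi_j)$, indexed by $\{0,1\}^N$. At $\phi_j=\vartheta(y_j)$, the number $A_i(y)$ is the sum of the squared entries over strings whose last one is in position $i-1$. For $i=1$ this means the zero string. These sets of strings are disjoint, which proves the first assertion.

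Fix $h\in\R^N$ and let $X=\sum_j\pm h_j$ with independent uniform signs. Then
\[
\ip{\psi(\phi+sh)}{\psi(\phi+s'h)}=\prod_j\cos((s-s')h_j)=\E\cos((s-s')X).
\]
Differentiate $k$ times in each of $s$ and $s'$ at zero. The $k$th derivative of $\psi$ along $h$ has squared norm $\E X^{2k}\le(2k-1)!!\norm h^{2k}$. Polarization bounds the mixed derivatives. The coordinatewise map $y\mapsto\phi$ has bounded derivatives from $\ell_2$ to $\ell_2$. The entrywise product is a bilinear map $\ell_2\times\ell_2\to\ell_1$ of norm one, and summation over disjoint sets is a contraction in $\ell_1$. The chain and product rules finish the proof.
\end{proof}

\subsection{The Objective and Its Samples}
Let $\Gamma$ be nondecreasing, zero on $(-\infty,1/4]$, and one on $[1/2,\infty)$. Let $\Lambda\ge0$ be nondecreasing, with $\Lambda'=1$ on $[-1,1]$ and $\Lambda'=0$ outside $[-2,2]$. Set
\[
B(y,t)=\sum_{i=1}^NA_i(y)\bigl[t_i+\Gamma(t_i)\Lambda(y_i)\bigr].
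\]
This pairs an $\ell_1$-valued map with an $\ell_\infty$-valued map. By Lemma~\ref{lem:selector}, on $\R^N\times[-35,35]^N$ the function $B$ and its first three derivatives have absolute bounds with respect to the norm $\norm{dy}+\norm{dt}_\infty$. Fix an absolute constant $K$ such that $|B|$, $\norm{\nabla_yB}$, and $\norm{\nabla_tB}_1$ are at most $K-1$ there.

Choose $\Phi$ with $\Phi(0)=0$, $-K\le\Phi'\le0$, and
\[
\Phi'=0\ \text{ on }[-\tfrac12,\tfrac12]\cup[3,\infty),\qquad
\Phi'=-K\ \text{ on }(-\infty,-1]\cup[1,2].
\]
Let $G(y,t)=\sum_j\Phi(y_j)-B(y,t)$ and $r=24KN$.

The instance is specified by \emph{keys} $u_1,\ldots,u_N\in\R^n$ and \emph{chain directions} $v_1,\ldots,v_N\in\{\pm n^{-1/2}\}^n$. The keys always satisfy
\begin{equation}\label{eq:key}
\sqrt n\,\norm{u_i}_\infty\le5,\qquad\norm{u_i}^2\ge3/4.
\end{equation}
Thus $|u_i|\le5$ and $|v_j|=1$ in both versions. Call the instance \emph{admissible} if the inner products $\ip{v_j}{v_l}$, $j\ne l$, are at most $1/(8KN)$ in absolute value. Define
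\begin{equation}\label{eq:F}
\begin{gathered}
y_j=r\ip{v_j}{P(w/r)},\qquad t_i=\ip{u_i}{P(z)}\in[-35,35],\\
F(x)=G(y,t)+r^2\Omega(w/r)+5K\Omega(z).
\end{gathered}
\end{equation}
For noise levels $\bar\sigma>0$ and $\bar\delta\ge0$, a sample $\xi$ consists of independent vectors $\zeta\sim\cN(0,\bar\sigma^2I_{2n}/n)$ and $\omega_1,\ldots,\omega_N\sim\cN(0,\bar\delta^2I_n/n)$. Its loss is
\begin{equation}\label{eq:sample}
F(x;\xi)=F(x)+Z(x;\xi),\qquad
Z(x;\xi)=\ip\zeta x-\sum_{i=1}^NA_i(y)\ip{\omega_i}{P(z)}.
\end{equation}
The function $Z$ and all its derivatives have mean zero.

We will use the gradient formulas
\begin{equation}\label{eq:gradient}
\begin{aligned}
\nabla_wF&=P'(w/r)g_w+r\nabla\Omega(w/r),&g_w&=\textstyle\sum_j\partial_{y_j}G\;v_j,&|g_w|&\le2KN\le r,\\
\nabla_zF&=P'(z)g_z+5K\nabla\Omega(z),&g_z&=\textstyle\sum_i\partial_{t_i}G\;u_i,&|g_z|&\le5K.
\end{aligned}
\end{equation}
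The bounds follow from $\norm{\nabla_yG}_\infty\le2K$ and $\norm{\nabla_tG}_1\le K$.

\begin{lemma}[Regularity]\label{lem:regular}
There is an absolute $C_0\ge1$ such that every admissible instance satisfies, for all $x,h$,
\begin{gather*}
F(0)-\inf F\le C_0N,\qquad\op{\nabla^2F(x)}\le C_0,\\
\E\norm{\nabla Z(x;\xi)}^2\le2\bar\sigma^2+C_0^2\bar\delta^2,\qquad
\E\norm{\nabla^2Z(x;\xi)h}^2\le C_0^2\bar\delta^2\norm h^2.
\end{gather*}
In the radial version, $\nabla^2F$ is also $C_0$-Lipschitz.
\end{lemma}
\begin{proof}
The gap bound follows from $F(0)=0$, $\Phi\ge-3K$, $B\le K$, and $\Omega\ge0$.

Let $V$ and $U$ have columns $v_j$ and $u_i$. Admissibility gives $\op{V^\top V}\le2$, and $\norm{U^\top h}_\infty\le5\norm h$. Hence $(w',z')\mapsto G(V^\top w',U^\top z')$ has bounded second and third derivatives on $\norm{z'}\le7$. We compose it with $(rP(w/r),P(z))$, whose Jacobian has norm at most one. The remaining terms of $\nabla^2F$ are
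\[
r^{-1}\nabla^2\ip{g_w}P(w/r),\quad\nabla^2\ip{g_z}P(z),\quad\nabla^2\Omega(w/r),\quad5K\nabla^2\Omega(z),
\]
with $g_w,g_z$ held fixed. They are bounded by Lemma~\ref{lem:clip}(1) and \eqref{eq:gradient}. In the radial version the inner map also has bounded second and third derivatives. In the third derivative of $F$, the only factor that grows with $N$ is then $g_w$, and it is multiplied by $r^{-2}$. This proves the Lipschitz claim.

Regard $A_i$ as a function of $w$, and write $A_i'$ and $A_i''$ for its gradient and Hessian. The same chain rule bounds both by $C$, because $\norm{\nabla_yA_i}_1\le C\sqrt N\le Cr$. For a unit vector $h=(h_w,h_z)$, Lemma~\ref{lem:selector} also gives $\sum_i\ip{A_i'}{h_w}^2\le C$.

The terms of $Z$ are independent and centered, so their second moments add. The gradient of $A_i\ip{\omega_i}{P(z)}$ has second moment at most $C\bar\delta^2(A_i^2+1/n)$. Its Hessian applied to $h$ consists of the four terms
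\[
\ip{\omega_i}PA_i''h_w,\qquad\ip{\omega_i}{P'h_z}A_i',\qquad
\ip{A_i'}{h_w}P'\omega_i,\qquad A_i\nabla^2\ip{\omega_i}P\,h_z.
\]
By Lemma~\ref{lem:clip}(2), their total second moment is at most $C\bar\delta^2(1/n+\ip{A_i'}{h_w}^2+A_i^2)$. Sum over $i$, using $N\le n$ and $\E\norm\zeta^2=2\bar\sigma^2$.
\end{proof}

\begin{lemma}[No early stationary point]\label{lem:large}
For an admissible instance, $|\nabla F(x)|_*\ge1/48$ whenever $y_N<1$.
\end{lemma}
\begin{proof}
First suppose that $\partial_{y_j}G\le-1$ for some $j$. Each derivative $\partial_{y_l}G$ is zero if $y_l\ge3$, equals $-K$ if $y_l\le-3$, and always lies in $[-2K,2K]$. Therefore $y_l\partial_{y_l}G\ge-6K$, and
\[
\ip{g_w}{P(w/r)-v_j}
=\frac1r\sum_ly_l\partial_{y_l}G-\sum_l\partial_{y_l}G\,\ip{v_l}{v_j}
\ge-\frac14+1-\frac14.
\]
Lemma~\ref{lem:clip}(3) with $M=r$ gives $|\nabla_wF|_*\ge1/24$.

Now suppose that every $\partial_{y_j}G>-1$. By the choice of $K$, no $y_j$ lies in $(-\infty,-1]\cup[1,2]$. Let $i-1$ be the last index with $y_{i-1}>2$, or zero if there is none. Then $i\le N$ and $y_i\in(-1,1)$. Near $y$, the selector $A_i$ equals one and all others vanish. Thus $\partial_{y_i}G=\Phi'(y_i)-\Gamma(t_i)$, which forces $t_i<1/2$. Moreover $g_z=-(1+\Gamma'(t_i)\Lambda(y_i))u_i$, so
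\[
\ip{g_z}{P(z)-u_i}\ge\norm{u_i}^2-t_i\ge1/4.
\]
Lemma~\ref{lem:clip}(3) with $M=5K$ gives $|\nabla_zF|_*\ge1/48$.
\end{proof}

\section{The Information Bound}\label{app:information}
\subsection{The Cost of One Key}
Let $\nu$ be the law $\cN(0,I_n/n)$ conditioned on \eqref{eq:key}. Draw $u\sim\nu$. For $k=1,2,\ldots$, let $\tilde u^{(k)}=u+\omega^{(k)}$, and draw $\omega^{(k)}\sim\cN(0,\bar\delta^2I_n/n)$ and $\zeta^{(k)}\sim\cN(0,\bar\sigma^2I_{2n}/n)$, all independently. Put $C_\theta=1+7\sup|\theta'|$. A randomized player has three moves, which it may use adaptively.
\begin{itemize}
\item A \emph{test} chooses $a$ with $\norm a\le7$ and reveals $\ip ua$ exactly.
\item A \emph{weak observation} chooses an unused index $k$ and a matrix $M$ with $\op M\le C_\theta$, and reveals $M\tilde u^{(k)}+\zeta^{(k)}$.
\item A \emph{strong observation} chooses any index $k$ and reveals $\tilde u^{(k)}$.
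\end{itemize}
The player wins if some test returns at least $1/4$.

\begin{lemma}[One key]\label{lem:game}
There is an absolute $c_1>0$ with the following property. Let $\ell\ge1$ be an integer and $n\ge C\ell$. A player limited to $\ell$ tests, $c_1\bar\sigma^2$ weak observations, and $c_1\bar\delta^2$ strong observations wins with probability at most $1/8$.
\end{lemma}
\begin{proof}
Let $\PP$ be the joint law of $u$, the player's seed, and the transcript. Let $\PP_0$ be the same law when $\tilde u^{(k)}=\omega^{(k)}$, while tests still use the true $u$.

\emph{Divergence.} Condition on $u$ and the seed, and apply the chain rule for relative entropy. Tests and repeated strong observations contribute zero. A weak observation is Gaussian under both laws, with a common covariance at least $\bar\sigma^2I/n$ and mean difference $Mu$. It contributes at most $25C_\theta^2n/(2\bar\sigma^2)$. A strong observation of an unused index contributes $n\norm u^2/(2\bar\delta^2)\le25n/(2\bar\delta^2)$. None is allowed when $\bar\delta=0$.

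Consider a first strong observation of an index that already had a weak observation $Y$ with matrix $M$. The past depends on $(\omega^{(k)},\zeta^{(k)})$ only through $Y$. For fixed $M$, the two conditional laws of $\tilde u^{(k)}$ given $Y$ are Gaussian, with a common covariance and a mean difference that does not depend on $Y$. Their divergence is therefore constant in $Y$. By the chain rule it is at most the divergence between the laws of the pair $(\tilde u^{(k)},Y)$, which is again $n\norm u^2/(2\bar\delta^2)$. In total,
\[
\mathrm{KL}(\PP\,\|\,\PP_0)\le13(C_\theta^2+1)c_1n.
\]

\emph{Winning under $\PP_0$.} Fix the seed and all noise vectors. The player is then a deterministic strategy that learns about $u$ only through tests. Suppose first that $u\sim\cN(0,I/n)$. Orthonormalize the test vectors as they are chosen, and pad the list to length $\ell$. The coordinates of $u$ along this list are independent $\cN(0,1/n)$ variables. A win requires their squares to sum to at least $(1/28)^2$. By the moment generating function at $1/4$, this has probability at most $2^{\ell/2}e^{-n/3136}$.

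A standard Gaussian exceeds $5$ in absolute value with probability below $6\cdot10^{-7}$. The first condition in \eqref{eq:key} thus has probability at least $e^{-10^{-6}n}$. Given that condition, the variables $nu_k^2$ are independent and bounded, with mean above $0.99$. The second condition then has probability at least $1/2$ for large $n$. So $\nu$ has density at most $2e^{10^{-6}n}$ with respect to the Gaussian law. For $n\ge C\ell$,
\[
\PP_0(\text{win})\le2e^{10^{-6}n}\,2^{\ell/2}e^{-n/3136}\le e^{-n/4000}.
\]

Data processing gives $\PP(\text{win})\log(1/\PP_0(\text{win}))\le\mathrm{KL}(\PP\,\|\,\PP_0)+\log2$. The claim follows for small $c_1$ and large $C$.
\end{proof}

\subsection{The Cost of the Chain}
\begin{proposition}[Two-budget lower bound]\label{prop:chain}
The following holds for every sufficiently large absolute constant $C_1$, in either version. Let $\epsilon>0$, let $N\ge1$ be an integer, and let $n\ge C_1(N+T)^2\log(2NT)$. Suppose that
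\begin{align}
C_1N\epsilon^2&\le L\Delta,\label{eq:condL}\\
N&\ge C_1T\min\{1,\epsilon^2/\sigma^2\},\label{eq:condT}\\
N&\ge C_1qT\min\{1,N^2\epsilon^4/(\delta\Delta)^2\},\label{eq:condQ}
\end{align}
where the last minimum is one if $\delta=0$. Then every $(T,q)$-algorithm satisfies
\[
\PP\bigl(|\nabla f(\hat x)|_*\ge\epsilon/48\bigr)\ge1/2
\]
on some instance of $\cP$ in dimension $2n$. If $\delta=0$, its noise is additive, isotropic, and Gaussian. In the radial version, $\cP$ may be replaced by $\cP_\rho$ provided that
\begin{equation}\label{eq:condrho}
C_1N^2\epsilon^3\le\rho\Delta^2.
\end{equation}
\end{proposition}
\begin{proof}
\emph{Scaling.} Use the sample losses $\epsilon\lambda F(x/\lambda;\xi)$, with
\[
\lambda=\frac\Delta{C_0N\epsilon},\qquad
\bar\sigma=\frac\sigma{2\epsilon},\qquad
\bar\delta=\frac{\min\{\sigma/2,\delta\lambda\}}{C_0\epsilon}.
\]
For an admissible instance, Lemma~\ref{lem:regular} bounds the gap by $\Delta$, the variance by $3\sigma^2/4$, and the smoothness constant by $C_0^2N\epsilon^2/\Delta\le L$. It also gives \eqref{eq:hvp}, which yields \eqref{eq:similarity} by integration along a segment. In the radial version, the Hessian Lipschitz constant is at most $C_0^3N^2\epsilon^3/\Delta^2$, and this is at most $\rho$ under \eqref{eq:condrho}. If $\delta=0$, only the noise $\zeta$ remains. Gradients scale by $\epsilon$, so from now on we work with $F$.

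Truncate the algorithm: it stops and returns zero rather than exceed $16T$ fresh queries or $16qT$ corrections. On each admissible instance, Markov's inequality shows that this changes the run with probability at most $1/8$. Since $q\le1$, conditions \eqref{eq:condT} and \eqref{eq:condQ} give
\begin{equation}\label{eq:budget}
\frac{16T}{\max\{1,c_1\bar\sigma^2\}}+\frac{16qT}{\max\{1,c_1\bar\delta^2\}}
\le CT\min\Bigl\{1,\frac{\epsilon^2}{\sigma^2}\Bigr\}+CqT\min\Bigl\{1,\frac{N^2\epsilon^4}{\delta^2\Delta^2}\Bigr\}
\le\frac N2.
\end{equation}
Draw the keys from $\nu$ and the chain directions uniformly, all independently. We do not condition on admissibility.

\emph{A simulated oracle.} Obtain $F^{(i)}$ from \eqref{eq:F}--\eqref{eq:sample} by setting $y_j=0$ for $j\ge i$ and deleting the term $\Gamma(t_i)\Lambda(y_i)$. Then $A_l=0$ for $l>i$ and $A_i=\theta(y_{i-1})$. Hence
\begin{equation}\label{eq:stage}
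F^{(i)}(x;\xi)=F^{<i}(x;\xi)-\theta(y_{i-1})\ip{u_i+\omega_i}{P(z)}+\ip\zeta x,
\end{equation}
where $F^{<i}$ involves only $(u_l,v_l,\omega_l)_{l<i}$.

The simulator holds a stage number $i$, initially $1$. When a query has $t_i\ge1/4$, stage $i$ is \emph{passed} and the number increases by one. At most one stage is passed per query. If the number reaches $N+1$, the simulation ends and is \emph{complete}. Otherwise the query is answered from $F^{(i)}$ with the updated $i$, and is charged to that stage.

\emph{Agreement with the true oracle.} Let $\mathcal H$ be the following event in the simulated run: each query, and the output if there is one, has $y_j\in(-1/2,1/2)$ for all $j\ge i$, where $i$ is the stage number when the point is produced.

The run does not use $v_j$ until stage $j$ has been passed. So a point produced at a stage at most $j$, together with the event that it is produced at such a stage, is a function of variables independent of $v_j$. There are at most $33T$ points, and $\norm{rP(w/r)}\le7r$. Hoeffding's inequality gives
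\[
\PP(\mathcal H^c)\le66TNe^{-n/(392r^2)}\le\frac1{16},\qquad
\PP(\text{not admissible})\le N^2e^{-n/(128K^2N^2)}\le\frac1{16}.
\]

On $\mathcal H$, consider a query produced at stage $i$. In a neighborhood of it, $\theta(y_j)=\Phi(y_j)=0$ for $j\ge i$, and so $A_l=0$ for $l>i$. If $t_i<1/4$, then $\Gamma(t_i)$ also vanishes nearby, and $F$ agrees locally with $F^{(i)}$. If $t_i\ge1/4$ and $i<N$, then $F$ agrees locally with $F^{(i+1)}$, because the deleted term is multiplied by $A_{i+1}=0$. These identities hold for the objective and for every sample loss. By induction over the queries, on $\mathcal H$ an incomplete simulated run coincides with the true truncated run.

\emph{Each stage is costly.} Call stage $i$ \emph{cheap} if it is passed with at most $c_1\bar\sigma^2$ fresh queries and at most $c_1\bar\delta^2$ corrections charged to it. We claim that this has probability at most $1/8$.

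Construct a player for Lemma~\ref{lem:game}, with $u=u_i$ and with $\omega^{(k)}$ the component $\omega_i$ of sample $k$. The player itself draws the algorithm's seed, all keys, directions, and components $\omega_l$ with index $l<i$, and the vectors $\zeta$ of samples drawn at earlier stages. This suffices to simulate all answers charged before stage $i$. From then on it proceeds as follows.
\begin{itemize}
\item For each query, it tests $a=P(z)$. This supplies the exact objective value in \eqref{eq:stage}, and wins if the query passes stage $i$.
\item For a fresh query, it makes a weak observation at the index of the new sample. The matrix is defined by $M\tilde u=-\nabla_x[\theta(y_{i-1})\ip{\tilde u}{P(z)}]$. It is known to the player and has norm at most $C_\theta$. Adding $\nabla F^{<i}$ gives the answer.
\item For a correction on sample $k$, it makes a strong observation of $\tilde u^{(k)}$. It then also knows that sample's $\zeta$, either from its own draw or by subtraction from the weak observation. It can now evaluate \eqref{eq:stage} and all its derivatives.
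\end{itemize}
The player stops rather than exceed an observation limit. Until it stops, it reproduces the law of the simulation, so a cheap stage implies a win. Lemma~\ref{lem:game} with $\ell=33T$ proves the claim.

\emph{Adding the stages.} A passed stage that is not cheap is charged at least $\max\{1,c_1\bar\sigma^2\}$ fresh queries or at least $\max\{1,c_1\bar\delta^2\}$ corrections. By \eqref{eq:budget}, there are at most $N/2$ such stages. Completion therefore requires $N/2$ cheap stages. Their expected number is at most $N/8$, so completion has probability at most $1/4$.

With probability at least $1-\frac14-\frac1{16}-\frac1{16}-\frac18=\frac12$, the instance is admissible and the original algorithm returns a point with $y_N<1/2$. By averaging, this has conditional probability at least $1/2$ for some fixed admissible instance. Lemma~\ref{lem:large} concludes the proof.
\end{proof}

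\subsection{The Cost of Fresh Samples}
The term $\sigma/\sqrt T$ is the usual cost of estimating a mean. We verify it in our oracle model.

\begin{proposition}[Statistical lower bound]\label{prop:stat}
For every sufficiently large absolute $C_1$, if $C_1\epsilon^2\le\min\{L\Delta,\sigma^2/T\}$ and $n\ge C_1T$, then every $(T,q)$-algorithm has $\PP(|\nabla f(\hat x)|_*\ge\epsilon/48)\ge1/2$ on some instance of $\cP$ in dimension $2n$.
\end{proposition}
\begin{proof}
Use the sample loss $\frac L2\norm z^2-\epsilon\ip{u+\omega}z$, with $u\sim\nu$, $\omega\sim\cN(0,\bar\delta^2I/n)$, and $\bar\delta=\sigma/\epsilon$. The gap is at most $25\epsilon^2/(2L)\le\Delta$, the variance is $\sigma^2$, and the left side of \eqref{eq:similarity} is zero.

Truncate the algorithm as before. A player can simulate it with one strong observation per sample and one test per query, the test supplying the objective value. This uses at most $16T\le c_1\bar\delta^2$ strong observations. Finally, the player tests $a=P(L\hat z/\epsilon)$, where $\hat z$ is the second block of the output. If $|\nabla f(\hat x)|_*\le\epsilon/10$, then $|a-u|_*\le1/10$, since $P(u)=u$. In that case $\ip ua\ge3/4-5/10$ and the player wins. By Lemma~\ref{lem:game}, this event has probability at most $1/8+1/8$ for the original algorithm. Average over $u$.
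\end{proof}

\section{Proofs of the Minimax Bounds}\label{app:minimax}
Fix $C_1\ge1$ for which both propositions hold.

\subsection{Proof of Theorem~\ref{thm:minimax}}
\paragraph{Upper bound.}
If $\cR_1$ is smallest, return $x_0$, for which $\sk(\nabla f(x_0))\le R\sqrt{2L\Delta}$. If $\cR_3$ is smallest, use \eqref{eq:tuned} with $b=0$. If $\cR_2$ is smallest, then $\cR_2\le\cR_1$ gives $\sigma^2/T\le L\Delta$. Hence $\sigma/\sqrt T\le\cR_2$, and running without corrections gives $11R\cR_2$ by \eqref{eq:plain}.

\paragraph{Reduction to one norm.}
Take $n=\lfloor D/2\rfloor$ and the coordinatewise version. Let the objective depend on the first $2n$ coordinates, or on the first $2n$ diagonal entries in the matrix case. The nuclear norm of a diagonal matrix is the $\ell_1$ norm of its diagonal. In all three geometries,
\[
\sk(\nabla f)/R\ge\norm{\nabla f}_1/\sqrt D\ge|\nabla f|_*/\sqrt3.
\]
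It therefore suffices to apply one of the two propositions with $\epsilon=c_2\cR(T,q)$, for a small absolute $c_2\le1/2$.

\paragraph{Choice of the chain length.}
We have $\epsilon^2\le c_2^2L\Delta$. If $C_1T\epsilon^2\le\sigma^2$, Proposition~\ref{prop:stat} applies. Assume the opposite, and set
\[
N_0=\bigl\lceil C_1T\min\{1,\epsilon^2/\sigma^2\}\bigr\rceil\le2C_1T\min\{1,\epsilon^2/\sigma^2\}.
\]
Every $N\ge N_0$ satisfies \eqref{eq:condT}. From $\epsilon\le c_2\cR_2$ we get $\min\{\epsilon^2,\epsilon^4/\sigma^2\}\le4c_2^2L\Delta/T$. Thus $C_1N_0\epsilon^2\le8C_1^2c_2^2L\Delta$, and $N_0$ satisfies \eqref{eq:condL}. If $q=0$, condition \eqref{eq:condQ} is vacuous and we take $N=N_0$.

If $q>0$, then $\epsilon$ is at most $3c_2$ times one of the three terms of $\cR_3$. That term cannot be $\sigma/\sqrt T$ once $9c_2^2C_1\le1$. Two cases remain.
\begin{itemize}
\item If $\epsilon\le3c_2\sqrt{L\Delta/(qT)}$, take $N=\max\{N_0,\lceil C_1qT\rceil\}$. Then \eqref{eq:condQ} holds. So does \eqref{eq:condL}, because $C_1\lceil C_1qT\rceil\epsilon^2\le(9C_1^2+C_1)c_2^2L\Delta$.
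\item If $\epsilon\le3c_2E_q$, take $N=N_0$. Then \eqref{eq:condQ} follows from
\begin{equation}\label{eq:product}
C_1qTN\epsilon^4\le2C_1^2qT^2\epsilon^6/\sigma^2\le2C_1^2(3c_2)^6\delta^2\Delta^2\le\delta^2\Delta^2.
\end{equation}
\end{itemize}
In every case $N\le2C_1T$. The dimension condition of Proposition~\ref{prop:chain} therefore follows from $D\ge CT^2\log(2T)$.\qed

\subsection{Proof of Corollary~\ref{cor:single}}
Apply the radial version of Proposition~\ref{prop:chain} with $q=\delta=0$, $\epsilon=100\varepsilon$, and $N=\lceil C_1T\min\{1,\epsilon^2/\sigma^2\}\rceil$. Conditions \eqref{eq:condT} and \eqref{eq:condQ} hold, and $N\le2C_1T$. The hypotheses give
\[
N\epsilon^2\le10^4c^2L\Delta+10^4(1+10^4)C_1cL\Delta,
\]
so \eqref{eq:condL} holds for small $c$. The expected gradient norm is at least $\epsilon/96>\varepsilon$.\qed

\subsection{Proof of Theorem~\ref{thm:hessian}}
In this proof, $O(\cdot)$ may depend on $\Delta,L,\sigma,\delta,\rho$, but not on $q$.

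\paragraph{Lower bound.}
Let $\epsilon=c_2\min\{G_T,E_q\}$. Since $E_q\ge E_1$, for large $T$ we have $\sigma^2/T\le\epsilon^2\le\sigma^2$, uniformly in $q$. Take $N=\lceil C_1T\epsilon^2/\sigma^2\rceil\le2C_1T\epsilon^2/\sigma^2$. Condition \eqref{eq:condT} holds by definition. Condition \eqref{eq:condQ} is vacuous for $q=0$ and otherwise follows from \eqref{eq:product}. Next, $N\epsilon^2=O(TG_T^4)=O(T^{-1/7})$, which gives \eqref{eq:condL} for large $T$. Finally,
\[
C_1N^2\epsilon^3\le4C_1^3T^2\epsilon^7/\sigma^4\le4C_1^3c_2^7\rho\Delta^2
\]
gives \eqref{eq:condrho} for small $c_2$. Apply the radial version of Proposition~\ref{prop:chain} with $n=\lfloor d/2\rfloor$.

\paragraph{Upper bound when $E_q\le G_T$.}
Use \eqref{eq:tuned} with $b\le\rho/2$. Since $q^{-1/2}=TE_q^3/(\Delta\sigma\delta)$, its last three terms, divided by $E_q$, are $O(\sqrt T\,G_T^2)=O(T^{-1/14})$, $O(T^{-1/6})$, and $O(G_T)$. The bound is at most $6E_q$ for large $T$.

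\paragraph{Upper bound when $G_T<E_q$.}
For completeness, we give the argument of \citet{nigt} with our schedule. Use Euclidean LMO steps and no corrections, and for $t\ge1$ take the fresh gradient at $x_t'=x_t+(\beta_t/\alpha_t)(x_t-x_{t-1})$. The error $e_t=m_t-\nabla f(x_t)$ satisfies $e_t=\beta_te_{t-1}+\alpha_t\zeta_t+r_t$, where $\zeta_t$ is the fresh noise and
\[
r_t=\beta_t\nabla f(x_{t-1})+\alpha_t\nabla f(x_t')-\nabla f(x_t).
\]
Because $x_t=\beta_tx_{t-1}+\alpha_tx_t'$, the linear Taylor terms at $x_t$ cancel. Hence $\norm{r_t}\le\rho\beta_t\eta^2/(2\alpha_t)\le\alpha_t\rho\eta^2/(2\alpha^2)$. By \eqref{eq:weights} and \eqref{eq:descent},
\[
\E\norm{\nabla f(x_U)}\le\frac\Delta{\eta T}+\frac{\rho\eta^2}{\alpha^2}+2\sigma\sqrt\alpha+\frac{L\eta}2+\frac{4\sigma}{\sqrt T}.
\]
Choose $\eta=\Delta/(TG_T)$ and $\alpha=G_T^2/\sigma^2$, which is at most one for large $T$. The first three terms sum to $4G_T$, and the others are $O(T^{-1/2})$.\qed

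\end{document}
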